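# Bandwidth of Networks Specified by Vertex-Replacement Graph Grammars: A Reduction to Bounded Tree-Width with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the traffic carried by networks built from vertex-replacement (VR) operations, where links are bidirectional and the links created by one operation have equal capacity. We show that every such network with $k$ ports can be replaced by a network of tree-width $O(k^2\varepsilon^{-1}\log(2/\varepsilon))$ that routes every traffic matrix with the same congestion, up to a factor $3+\varepsilon$. No factor below $3$ is possible with bounded tree-width. For graphs of bounded clique-width, this gives a $(6+\varepsilon)$-approximation of non-uniform sparsest cut, and a constant-factor approximation of edge-disjoint paths with congestion $5$. Together with a recent $L_1$-embedding theorem for bounded tree-width, it also gives an approximate max-flow min-cut theorem for arbitrary traffic and solves a parametric verification problem. If a VR grammar specifies unit links and the pairs of nodes allowed to communicate, each at total rate at most one, then the worst-case congestion of the family is infinite, bounded or linear in the network size, and one can decide which.

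## 1 Introduction

Datacenter networks are dense because they must carry traffic. Complete bipartite connections between layers of switches are there to let all servers communicate at once, whatever the traffic pattern [14]. A designer therefore needs to know that a layout keeps this property at every size.

Graph grammars give finite descriptions of such layouts. *Hyperedge-replacement* (HR) grammars define families of bounded tree-width. *Vertex-replacement* (VR) grammars define families of bounded clique-width, which include cliques and complete bipartite graphs [9]. Courcelle showed that a VR family can be encoded by an HR family, in which each dense connection passes through trees of auxiliary vertices [8]. Iosif, Sangnier and Villani turned these vertices into finite-state routers, and so reduced parametric reachability for VR systems to the same problem for HR systems [17]. They name routing properties of datacenter topologies as a next target.

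A router that forwards one message at a time preserves reachability, but it does not preserve bandwidth. If its links are instead made wide enough for all the edges they represent, the opposite danger arises. Capacity meant for many different pairs can now be spent on a few pairs, so the sparse network may carry traffic that the dense one cannot. We determine, for the best choice of sparse network, how large this discrepancy has to be.

*Contribution.* Throughout, links are undirected, and capacities are attached to the edge-creating operations of a VR term with $k$ ports. This covers all graphs of clique-width at most $k$ with unit capacities. Traffic may be split among paths unless stated otherwise.

- Courcelle's encoding, with its natural capacities, preserves the congestion of every traffic matrix within a factor $17$. A finer encoding achieves $3+\varepsilon$ with tree-width $O(k^2\varepsilon^{-1}\log(2/\varepsilon))$ (Theorem 1). Neither factor depends on $k$ or on the size of the network.
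- For any fixed factor below $3$, the graph $K_{n,n}$ requires tree-width $\Omega(n)$ (Theorem 2).
- The flow-cut gap is bounded in terms of $k$ (Corollary 1). Given the term, sparsest cut has a $(6+\varepsilon)$-approximation. With unit capacities, edge-disjoint paths has an $O(k^6)$-approximation with congestion $5$ (Corollary 2).
- It is decidable whether all instances of a VR grammar, with unit links, route all admissible traffic with bounded congestion. If they do not, then either some permitted pair has no route, or a cut of constant capacity forces linear congestion (Theorem 3).

Corollary 1 for general traffic, and Theorem 3 for general communication policies, use the embedding theorem of the preprint [22]. The other results do not.

*Related Work.* Our sparse networks are *flow sparsifiers* in the sense of Leighton and Moitra [19], with auxiliary vertices as in [6,1]. That literature bounds the size of the sparsifier in terms of a small set of terminals. Here every vertex is a terminal, and we bound the tree-width. For general graphs, Räcke obtains a tree with a polylogarithmic loss [23]. We borrow from his work the idea of simulating an auxiliary vertex by a random real one. The two-hop detours that we use go back to Valiant and Brebner [24], and widening the links of a tree of routers is the principle of fat-trees [21]. Benson, Kleinberg and Veldt approximate the cuts of unions of cliques by directed gadgets [2]. They treat cuts only, and do not bound the tree-width.

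Leighton and Rao showed that the flow-cut gap can be logarithmic [20]. For bounded tree-width, a constant gap was conjectured in [15] and proved in [22]. Constant-factor approximations for bounded tree-width are known for sparsest cut [7] and edge-disjoint paths [12]. To our knowledge, none of these three results was known for bounded clique-width. Boundedness problems for HR grammars are studied in [16], for parameters that can be computed along a derivation by sums, products and maxima. Congestion is instead the optimum of a linear program over the whole graph.

*Notation.* We write $|X|$ for the cardinality of $X$. For a function $f$ and a subset $X$ of its domain, $f(X)=\sum_{x\in X}f(x)$. Inequalities between functions are pointwise.

## 2 Graphs

### 2.1 Algebras

Fix a set of $k$ *ports*. Each vertex of a graph carries at most one port. The VR operations are the following:

- $\bullet\pi$ is a single vertex with port $\pi$;
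- $\oplus$ is disjoint union;
- $\mathsf{add}_{\lambda,\pi,\pi'}$, for $\pi\ne\pi'$, adds an edge with label $\lambda$ from every $\pi$-port to every $\pi'$-port;
- $\mathsf{relab}_\alpha$ renames ports by a partial function $\alpha$, erasing those on which $\alpha$ is undefined.

We view a ground term as a tree with the root on top, and identify the vertices of its value with its leaves. The set of vertices at or below a node $x$ is $V_x$. Two vertices with the same port at $x$ are treated alike by every operation above $x$. Every graph of clique-width at most $k$ is the value of a term with $k$ ports.

A *tree decomposition* of a graph assigns a bag of vertices to each node of a tree. Each edge must lie in some bag, and the bags containing a given vertex must form a nonempty subtree. The *tree-width* is the least possible size of a largest bag, minus one. HR terms with $w+1$ sources denote the graphs of tree-width at most $w$ [9], so we describe HR networks by tree decompositions.

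### 2.2 Grammars

A VR grammar $\Gamma$ consists of finitely many axioms and rules $X\to t[X_1,\dots,X_n]$, where $t$ is a VR term. Its language $\mathcal L(\Gamma)$ is the set of values of the ground terms that it derives. In monadic second-order logic (MSO) we quantify over vertices and sets of vertices.

**Proposition 1 ([9]).** *Given $\Gamma$ and an MSO formula $\varphi(X_1,\dots,X_p)$, one can build a deterministic bottom-up tree automaton for the following language: the ground terms derived by $\Gamma$, with leaves annotated by membership in $X_1,\dots,X_p$, whose value satisfies $\varphi$. By Parikh's theorem, the corresponding vectors $(|X_1|,\dots,|X_p|)$ form an effectively semilinear set.*

## 3 Parameterized Networks

### 3.1 Traffic

A *network* $N$ is a finite undirected multigraph whose edges, called *links*, have positive capacities $c(e)$.

**Definition 1.** In a *capacitated term*, each edge creation has a positive real $c$ in place of a label. It adds a link of capacity $c$ between every $\pi$-port and every $\pi'$-port. Parallel links are kept.

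Ordinary terms with unit capacities are a special case. Indeed, if two operations join the same two vertices, then one lies above the other and joins every pair that the lower one joins. The lower one can be dropped [10].

A *traffic matrix* $T$ gives a nonnegative amount to each unordered pair of distinct vertices. A *routing* distributes each amount over walks between the two vertices. The *load* of a link is the total amount traversing it, counted with multiplicity. The congestion $\mathrm{cong}_N(T)$ is the least $\gamma$ such that some routing puts load at most $\gamma c(e)$ on every link $e$. It is infinite if no routing exists.

For a set $S$ of vertices, $\mathrm{cap}_N(S)$ and $\mathrm{dem}_T(S)$ are the total capacity and the total traffic with exactly one end in $S$.

**Definition 2.** A network $H$ is a *$q$-faithful host* of $N$ if $V(N)\subseteq V(H)$ and, for every traffic matrix $T$ on $V(N)$,
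$$\mathrm{cong}_H(T)\le \mathrm{cong}_N(T)\le q\cdot \mathrm{cong}_H(T).$$

**Lemma 1.** *Let $H$ be a $q$-faithful host of $N$ and $S\subseteq V(N)$. The minimum of $\mathrm{cap}_H(S')$ over the sets $S'$ with $S'\cap V(N)=S$ lies between $\mathrm{cap}_N(S)$ and $q\cdot\mathrm{cap}_N(S)$.*

*Proof.* The capacities of $N$, read as a traffic matrix, have congestion at most $1$ in $N$, hence in $H$. This gives the lower bound. The minimum equals the value $f$ of a maximum flow from $S$ to $V(N)\setminus S$ in $H$. This flow routes a matrix $T$ with $\mathrm{dem}_T(S)=f$ and $\mathrm{cong}_H(T)\le1$. Hence $\mathrm{cong}_N(T)\le q$, and $f\le q\cdot\mathrm{cap}_N(S)$. ∎

### 3.2 The Parametric Congestion Problem

We reserve an edge label $\mathsf{talk}$ for the communication policy, and ignore edge directions. In a graph $G$, two vertices are joined by a link of capacity $1$ if there is an edge between them with a label other than $\mathsf{talk}$.

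A traffic matrix is *admissible* if it is supported on the $\mathsf{talk}$ edges and each vertex has total traffic at most $1$. When the $\mathsf{talk}$ edges form a clique on a set of servers, this is the *hose model* [11]. Let $\mathrm{wc}(G)$ be the supremum of the congestions of the admissible matrices.

**Definition 3.** The *Parametric Congestion Problem* takes a VR grammar $\Gamma$ and asks whether $\mathrm{wc}(G)$ is bounded by a constant over all $G\in\mathcal L(\Gamma)$.

**Example 1.** Take two switches, each with its own servers, and a layer of spine switches linked to both. Let all servers talk to each other. If the recursive rule adds a spine switch together with one server on each side, the congestion is bounded. If another rule adds the two servers alone, it grows linearly.

## 4 Translating VR to HR Networks

**Theorem 1.** *Let $N$ be the network of a capacitated term $\theta$ with $k$ ports.*

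1. *The router network $R(\theta)$, defined below, is a $17$-faithful host of $N$ of tree-width at most $2k$.*
2. *For $0<\varepsilon\le1$, there is a $(3+\varepsilon)$-faithful host $H$ of $N$ of tree-width $O(k^2\varepsilon^{-1}\log(2/\varepsilon))$.*
3. *If $N$ has unit capacities, then $H$ consists of unit links, possibly parallel. Any link-disjoint paths of $H$ between vertices of $N$ can then be turned into paths of $N$, with the same ends, that use each link at most $5$ times.*

*For rational capacities and fixed rational $\varepsilon$, the hosts, their tree decompositions and the paths are computable in polynomial time.*

**Theorem 2.** *If $K_{n,n}$, with unit capacities, has a $q$-faithful host of tree-width $w$, then*
$$q\ \ge\ \frac{3}{1+8\sqrt{(w+1)/n}}.$$

The idea is as follows. The vertices represented by a router have a set of common neighbours, so traffic can pass from one of them to another in two hops. This simulates a visit to the router. A vertex may have many routers above it, and all these detours must fit on its own links. We therefore group the routers by the size of their common neighbourhood, and let the groups draw from a shared budget.

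*Routers.* For each node $x$ of $\theta$ and each port $\pi$ occurring at $x$, there is a *router* $(x,\pi)$, *located* at $x$. If the parent $y$ of $x$ does not erase $\pi$, the parent of this router is $(y,\pi')$, where $\pi'$ is the name of $\pi$ at $y$. The parent of a vertex is the router located at its leaf.

This defines a forest, and we write $A\preceq B$ if $B$ is $A$ or an ancestor of $A$. The *members* of $A$ are the vertices $v\preceq A$, and $|A|$ is their number. The *chain* of a vertex is the ascending sequence of routers above it.

An edge creation at $x$ with capacity $c$, whose two ports occur at $x$, defines a *trunk* between two routers $A$ and $A^*$ located at $x$. We put $c(A)=c(A^*)=c$ and $A^{**}=A$. The trunk creates a link between each member of $A$ and each member of $A^*$.

An *exit* of a router $A$ is a pair $(B,z)$, where $B\succeq A$ is an end of a trunk and $z$ is a member of $B^*$. Let $\mathrm{Ex}(A)$ be the set of exits of $A$. At each member $v$ of $A$, the exit $(B,z)$ *designates* the link from $v$ to $z$ created by that trunk. Thus each link is designated by one exit at each of its two ends. Put
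$$d(A)=\sum_{(B,z)\in \mathrm{Ex}(A)}c(B).$$
Both $\mathrm{Ex}(A)$ and $d(A)$ can only shrink along a chain. We discard the routers with $d(A)=0$.

*Routes.* A *route* for a link $uv$ is a sequence $u,P_1,\dots,P_i,Q_j,\dots,Q_1,v$ with $i,j\ge0$. The $P$'s are distinct routers above $u$, said to be *on the side of $u$*. The $Q$'s are distinct routers above $v$, on the side of $v$.

Choosing a route for every link defines a network. It contains the vertices of $N$ and the routers used. For each link $e$ and each step of its route, it has a separate link of capacity $c(e)$, called a *segment*. Loops may occur and are harmless. Replacing links by their routes gives the first inequality of Definition 2.

The *router network* $R(\theta)$ uses the following routes. A link $uv$ created by the trunk $\{A,A^*\}$, with $u\preceq A$, follows the chain of $u$ up to $A$, crosses to $A^*$, and follows the chain of $v$ down. This is Courcelle's encoding [8], in which each edge has the total capacity of the links that it represents.

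**Example 2.** The half graph has links $u_iv_j$ for $1\le i\le j\le n$. Build it by adding, at step $i$, the vertex $u_i$ to the class $\{u_1,\dots,u_{i-1}\}$ and then linking this class to $v_i$. Every edge creation produces a star, so replacing each complete bipartite subgraph by a star gains nothing. The routers above $u_1$ have $d=n,n-1,\dots,1$. Group them by powers of two. If each group spread its detours uniformly over its exits, the link $u_1v_n$ would be charged by all $\Theta(\log n)$ groups. Lemma 2 below removes this logarithm.

### 4.1 Proof of Theorem 1

Fix a real $a>1$. The *level* of a router is $\ell(A)=\lfloor\log_a d(A)\rfloor$. Its *hub* $h(A)$ is the highest router $B\succeq A$ of the same level. A router $P$ is a hub if $h(P)=P$. The hubs on a chain have strictly decreasing levels, and $h(A)$ is the first hub at or above $A$. We use two bounds:

- **(B1)** $a^{\ell(A)}\le d(h(A))\le d(A)<a\cdot d(h(A))$.
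- **(B2)** For a vertex $v$ and an integer $i$, the links at $v$ whose trunk end above $v$ has level at most $i$ have total capacity less than $a^{i+1}$.

For (B2), note that these links, if there are any, are designated by the exits of the lowest router of level at most $i$ on the chain of $v$.

**Lemma 2.** *Let $s$ and $\beta$ be nonnegative functions on routers and on exits, respectively, such that for every router $A$,*
$$\sum_{B\succeq A}s(B)\le\beta\big(\mathrm{Ex}(h(A))\big).\tag{1}$$
*Then each hub $P$ has a probability distribution $\mu_P$ on $\mathrm{Ex}(P)$ such that, for every router $A$,*
$$\sum_{B\succeq A}s(B)\,\mu_{h(B)}\le\beta.\tag{2}$$

*Proof.* We treat the hubs from the top down. Suppose that $\mu_Q$ is defined for all hubs $Q\succ P$, and that (2) holds for all routers strictly above $P$. On $\mathrm{Ex}(P)$, define the remaining budget
$$\rho=\beta-\sum_{B\succ P}s(B)\,\mu_{h(B)}.$$
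It is nonnegative, by (2) for the parent of $P$ if there is one. Each $\mu_{h(B)}$ in the sum is supported in $\mathrm{Ex}(P)$, so the total mass of $\rho$ is
$$m=\beta(\mathrm{Ex}(P))-\sum_{B\succ P}s(B).$$
Put $\mu_P=\rho/m$, or any distribution if $m=0$. If $h(A)=P$, then (1) gives $\sum_{A\preceq B\preceq P}s(B)\le m$. These routers therefore contribute at most $\rho$ to the left side of (2), which proves (2) for $A$. ∎

Now consider routes that use only hubs. Let $t(v,P)$ be the total capacity of the links at $v$ whose route visits $P$ on the side of $v$.

**Lemma 3.** *Let $H$ be defined by routes through hubs, and let $s,\beta$ satisfy (1). Suppose that:*

- *(i) for every vertex $v$ and hub $P\succeq v$, we have $t(v,P)\le\sum\{s(B): B\succeq v,\ h(B)=P\}$;*
- *(ii) for every link $e$, the two exits $\xi,\xi'$ designating it satisfy $c(e)+2\beta(\xi)+2\beta(\xi')\le q\,c(e)$.*

*Then $H$ is a $q$-faithful host of $N$.*

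*Proof.* Give each end of each segment an *anchor* in $V(N)$. On the route of $uv$, the ends at $u$ and at the hubs on the side of $u$ have anchor $u$. The other ends have anchor $v$. Exactly one segment of the route has two different anchors, and we call it the *crossing*. An end at a hub is anchored at a member of that hub. An end at a vertex is anchored at that vertex.

Take a routing in $H$ with congestion $\gamma$ of a traffic matrix on $V(N)$. We may assume that it uses simple paths. Turn each path into a random walk in $N$ with the same ends, as follows.

- Replace a crossing by its link. Omit all other segments.
- Suppose the path enters a hub $P$ by an end anchored at $y$ and leaves by an end anchored at $y'$. Draw an exit $(B,z)$ from $\mu_P$. Insert the *detour* $y,z,y'$, along the links that this exit designates at $y$ and at $y'$.

The distributions of these walks form a routing in $N$. Consider a link $e=uv$, designated by $\xi$ at $u$ and by $\xi'$ at $v$. Its crossing contributes load at most $\gamma c(e)$.

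The segment ends at a hub $P$ that are anchored at $u$ have total capacity $2t(u,P)$. Each unit of traffic using such an end traverses $e$ with probability $\mu_P(\xi)$. By (i) and Lemma 2, the ends anchored at $u$ contribute at most
$$2\gamma\sum_{P\succeq u}t(u,P)\,\mu_P(\xi)\le 2\gamma\sum_{B\succeq u}s(B)\,\mu_{h(B)}(\xi)\le2\gamma\,\beta(\xi).$$
Likewise, those anchored at $v$ contribute at most $2\gamma\beta(\xi')$. By (ii), the total load is at most $q\gamma c(e)$. ∎

*Proof of part 1.* Put in the bag of a node $x$ of $\theta$ the routers located at $x$ or at its parent, and the vertex $x$ if $x$ is a leaf. This is a tree decomposition of $R(\theta)$ of width at most $2k$.

Take $a=2$ and identify each router with its hub. This cannot increase any congestion, so it suffices to show that the resulting network is $17$-faithful. Up to loops, it is defined by routes through hubs. On the side of $v$, a link with trunk end $A\succeq v$ visits the hubs of the chain of $v$ up to $h(A)$. By (B2), $t(v,P)<2^{\ell(P)+1}$.

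Put $s(P)=2^{\ell(P)+1}$ on hubs, $s=0$ on other routers, and $\beta(B,z)=4c(B)$. Then (i) holds, and (B1) gives
$$\sum_{B\succeq A}s(B)\le2^{\ell(A)+2}\le4\,d(h(A)),$$
which is (1). Condition (ii) holds with $q=1+8+8=17$. ∎

*Proof of part 2.* Put $\delta=\varepsilon/8$ and $a=1+\delta$. Let $M$ be the least integer with $a^{M-2}\ge\delta^{-2}$, so that $M=O(\varepsilon^{-1}\log(2/\varepsilon))$.

The hubs of the two ends of a trunk are located on the path from the trunk to the root of $\theta$. The *owner* of the trunk is the end whose hub is located higher, with ties broken arbitrarily. Let $uv$ be created by the trunk $\{A,A^*\}$, where $A$ is the owner and $u\preceq A$. Its route consists of:

1. the vertex $u$, then the hubs on its chain of level at least $\ell(A)+M$, in ascending order;
2. the hub $h(A)$, called the *pivot*, which is on the side of $u$;
3. the hubs on the chain of $v$ of level at least $\ell(A^*)+M$, in descending order, then $v$.

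Let $H$ be the resulting network. Only the owner pays for the pivot, which gives the factor $3$. The other hubs on the route keep the tree-width bounded, and they cost little because their levels are much larger. The following lemma is proved in the Appendix.

**Lemma 4.** *The network $H$ has tree-width at most $k^2(M+1)$.*

Put $o(B)=c(B)\,|B^*|$ if $B$ is an owner, and $o(B)=0$ otherwise. Define
$$s(B)=o(B)+\begin{cases}a^{\ell(B)-M+1}&\text{if $B$ is a hub,}\\0&\text{otherwise,}\end{cases}\qquad \beta(B,z)=\begin{cases}(1+2\delta)\,c(B)&\text{if $B$ is an owner,}\\2\delta\,c(B)&\text{otherwise.}\end{cases}$$

We check (i). The links that use $P$ as a pivot on the side of $v$ have total capacity $\sum\{o(B):B\succeq v,\ h(B)=P\}$. Any other link that visits $P$ on the side of $v$ has its trunk end above $v$ at level at most $\ell(P)-M$. By (B2), these links have total capacity less than $a^{\ell(P)-M+1}$.

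We check (1). Let $P=h(A)$. The definition of $\beta$, the bound (B1) and the choice of $M$ give, in turn,
$$\sum_{B\succeq P}o(B)=\beta(\mathrm{Ex}(P))-2\delta\,d(P),$$
$$\sum_{A\preceq B\prec P}o(B)\le d(A)-d(P)\le\delta\,d(P),$$
$$\sum_{\text{hubs }B\succeq A}a^{\ell(B)-M+1}\le \frac{a^{\ell(P)-M+2}}{\delta}\le\delta\,a^{\ell(P)}\le\delta\,d(P).$$
Adding the three lines gives (1).

Finally, each trunk has exactly one owner. So (ii) holds with $q=1+2(1+2\delta)+4\delta=3+\varepsilon$, and Lemma 3 applies. ∎

*Proof of part 3.* We use the rounding theorem of Karp et al. [18]. Suppose that in each column of a matrix $C$ the positive entries sum to at most $\Delta$ and the negative entries sum to at least $-\Delta$. Then the coordinates of any vector $p$ can be rounded up or down, in polynomial time, to get $\hat p$ with $C\hat p-Cp<\Delta$ in every row.

We may assume that the given paths are simple. Apply the proof of Lemma 3 to them with $\gamma=1$. Each link is used by at most one crossing, and its expected load from detours is at most $2+\varepsilon\le3$.

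Take one column for each visit of a path to a hub $P$ and each exit $\xi$ of $P$, with $p$-value $\mu_P(\xi)$. Take one row for each link and one for each visit. A column has entry $-2$ in the row of its visit. In the row of a link, it has the number of times its detour traverses that link. Thus $\Delta=2$.

After rounding, every visit has at least one chosen exit, and every link has fewer than $5$ traversals by detours. Keep one exit per visit and shorten the walks to paths. Each link is then used at most $4+1$ times. All the constructions above are explicit and take polynomial time. ∎

### 4.2 Proof of Theorem 2

Let $U$ and $W$ be the sides of $K_{n,n}$, and let $H$ be the host. Put $\eta=\sqrt{(w+1)/n}$ and $m=2\eta n$.

There is a set $Z$ of at most $(w+1)\cdot2n/m=\eta n$ vertices such that each component of $H-Z$ contains at most $m$ vertices of $U\cup W$. To find it, root a tree decomposition. Repeatedly take a deepest node whose subtree contains more than $m$ remaining vertices of $U\cup W$, add its bag to $Z$, and delete all vertices occurring in that subtree.

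The matrix with one unit on each pair of $U\times W$ has a routing in $H$ with congestion at most $1$. The walks that avoid $Z$ serve at most $nm$ pairs, and we keep them. Cut each other walk at its first vertex in $Z$.

At a vertex $z\in Z$, the first halves bring some amount from each vertex of $U$, and the second halves deliver some amount to each vertex of $W$. The two totals are equal. Pair these amounts greedily, exhausting one vertex at each step, and concatenate the halves accordingly. This serves at most $2n$ pairs through $z$ and changes no load.

We obtain a matrix $T$ on $U\times W$ of total traffic $n^2$, with $\mathrm{cong}_H(T)\le1$. It is supported on at most $nm+2n|Z|\le4\eta n^2$ pairs.

By faithfulness, $T$ has a routing in $K_{n,n}$ with congestion at most $q$. At most $4q\eta n^2$ of the traffic uses walks of length one. All other walks from $U$ to $W$ have length at least three. The total load is at most $qn^2$, so $qn^2\ge3n^2-8q\eta n^2$. ∎

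## 5 From Cuts to Parametric Congestion

The *cut bound* of $T$ in $N$ is $\mathrm{cut}_N(T)=\max_S\mathrm{dem}_T(S)/\mathrm{cap}_N(S)$, where $0/0=0$. It never exceeds $\mathrm{cong}_N(T)$.

By [22], the shortest-path metrics of connected graphs of tree-width at most $w$, with arbitrary positive edge lengths, embed into $L_1$ with distortion at most some $g(w)$. By the duality between distortion and flow-cut gap [15], every network $H$ of tree-width at most $w$ then satisfies
$$\mathrm{cong}_H(T)\le g(w)\,\mathrm{cut}_H(T)\quad\text{for all }T.$$
For *product* matrices $T(u,v)=p(u)p(v)$, this inequality was already known with a factor $O(\log w)$ [5].

**Corollary 1.** *If $N$ is the network of a capacitated term with $k\ge2$ ports, then $\mathrm{cong}_N(T)\le17\,g(2k)\,\mathrm{cut}_N(T)$ for every $T$. For product matrices, the factor is $O(\log k)$.*

*Proof.* Let $H=R(\theta)$. Theorem 1 gives $\mathrm{cong}_N(T)\le17\,\mathrm{cong}_H(T)$, and Lemma 1 gives $\mathrm{cut}_H(T)\le\mathrm{cut}_N(T)$. Apply the bounds above to $H$. ∎

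Some restriction on capacities is necessary here. With a separate capacity for each link, a clique can imitate an expander, whose gap is logarithmic [20].

**Corollary 2.** *Suppose that $N$ is given by a capacitated term with $k$ ports and rational capacities.*

1. *For any rational $T$, a set minimizing $\mathrm{cap}_N(S)/\mathrm{dem}_T(S)$ within a factor $6+\varepsilon$ can be found in time $f(k,\varepsilon)$ times a polynomial in the input size, for some function $f$.*
2. *Suppose that the capacities are $1$, and that $\mathrm{OPT}$ of a given list of pairs can be joined by link-disjoint paths. Then $\Omega(\mathrm{OPT}/k^6)$ of the pairs can be joined, in polynomial time, by paths that use each link at most $5$ times.*

*Proof.* (1) On tree-width $w$, the problem has a $2$-approximation running in time $2^{2^{O(w)}}$ times a polynomial [7]. Apply it to a $(3+\varepsilon/2)$-faithful host and intersect the result with $V(N)$. Lemma 1 gives the ratio.

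(2) Take the host $H$ for $\varepsilon=1$, which has tree-width $w=O(k^2)$. Following the routes, $\mathrm{OPT}$ pairs can be joined by link-disjoint paths in $H$. The $O(w^3)$-approximation of [12] finds such paths for $\Omega(\mathrm{OPT}/k^6)$ pairs. Apply Theorem 1(3). ∎

We now solve the Parametric Congestion Problem, using Corollary 1 and hence [22].

**Theorem 3.** *For every VR grammar $\Gamma$, exactly one of the following holds, and it is decidable which.*

1. *In some $G\in\mathcal L(\Gamma)$, the ends of a $\mathsf{talk}$ edge are not connected by links, so $\mathrm{wc}(G)=\infty$.*
2. *The function $\mathrm{wc}$ is bounded on $\mathcal L(\Gamma)$.*
3. *Every $G\in\mathcal L(\Gamma)$ has $\mathrm{wc}(G)\le|V(G)|/2$, and there is a constant $C$ with the following property. For each $n\ge1$, some $G\in\mathcal L(\Gamma)$ with at most $Cn$ vertices has a cut of capacity at most $C$ that is crossed by $n$ disjoint $\mathsf{talk}$ edges. In particular, $\mathrm{wc}(G)\ge n/C$.*

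Intermediate growth does occur outside VR. In the hose model, square grids with $n$ vertices have congestion $\Theta(\sqrt n)$. Bounded-degree expanders have congestion $\Theta(\log n)$, although all their cut bounds are $O(1)$.

*Proof.* The three cases exclude each other. Case 1 is an MSO property, so it is decidable by Proposition 1. Assume that it fails. Routing each pair on one simple path gives $\mathrm{wc}(G)\le|V(G)|/2$.

Let $S\subseteq V(G)$. A *border vertex* is an end of a link that crosses $S$. Their number $b(S)$ satisfies
$$b(S)/2\le\mathrm{cap}(S)\le b(S)^2.$$
Let $D_S$ be the bipartite graph of the $\mathsf{talk}$ edges crossing $S$, and let $\nu(S)$ be the size of its largest matching.

A *witness* is a pair of sets $X\subseteq S$ and $Y\subseteq V(G)\setminus S$ between which $D_S$ induces either a perfect matching or a complete bipartite graph. Its *size* is $\min(|X|,|Y|)$, and $X\cup Y$ contains a matching of that size. Consider the condition:

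$(*)$ There is $b_0$ such that, for every $m$, some $G\in\mathcal L(\Gamma)$ has a set $S$ with $b(S)\le b_0$ and a witness of size at least $m$.

Border vertices and witnesses are MSO-definable. By Proposition 1, the vectors $(|V(G)|,b(S),|X|,|Y|)$ form an effectively semilinear set. Hence $(*)$ is a sentence of Presburger arithmetic, and is decidable.

Suppose that $(*)$ holds. Then one linear component contains vectors with $b\le b_0$ and with both $|X|$ and $|Y|$ arbitrarily large. In these vectors, periods with a positive $b$-coordinate are used at most $b_0$ times. So, among the periods with $b$-coordinate zero, one increases $|X|$ and one increases $|Y|$. Adding $n$ copies of each to the base vector gives case 3.

If $(*)$ fails, we use the following lemma, proved in the Appendix.

**Lemma 5.** *If $(*)$ fails, there is $K$ such that $\nu(S)\le K(b(S)+1)$ for all $G\in\mathcal L(\Gamma)$ and $S\subseteq V(G)$.*

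Since case 1 fails, $\nu(S)>0$ implies $b(S)\ge2$. Hence $\nu(S)\le3K\,\mathrm{cap}(S)$ for all $S$. The $2\nu(S)$ ends of a largest matching meet every edge of $D_S$. So every admissible $T$ satisfies
$$\mathrm{dem}_T(S)\le2\nu(S)\le6K\,\mathrm{cap}(S).$$
Corollary 1 now gives $\mathrm{wc}(G)\le102\,K\,g(2k)$, which is case 2. ∎

In the hose model, [22] is not needed. If $W$ is the set of servers, send all traffic through a uniformly random server. This puts at most $2/|W|$ on each pair of servers. The matrix with $1/|W|$ on each such pair is an admissible product matrix, so the second part of Corollary 1 suffices.

## 6 Conclusions and Future Work

With undirected links and capacities attached to operations, VR networks have the bandwidth of networks of bounded tree-width up to a factor $3+\varepsilon$, and the constant $3$ cannot be lowered. This transfers results on flows, cuts and disjoint paths from sparse to dense networks. Combined with [22], it makes bounded congestion a decidable property of VR families.

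We do not know whether the tree-width must grow as $\varepsilon$ tends to $0$, or whether its dependence on $k$ can be made linear for the factor $3+\varepsilon$. Theorem 3 decides whether some bound on congestion exists. We leave open whether one can decide if a given bound holds.

## Appendix

### Proof of Lemma 4

Locate each vertex of $N$ at its leaf, and write $\mathrm{loc}(P)$ for the location of a hub. Along a route, locations move up in $\theta$ from either end towards the pivot. So the two ends of a segment are located on one branch.

The bag of a node $x$ consists of the vertices and hubs located at $x$, and of the hubs located strictly above $x$ that have a neighbour in $H$ located at or below $x$. Each segment lies in the bag at the location of its lower end. The bags containing a hub form a union of downward paths from its location. This is therefore a tree decomposition.

Let $L(x)$ be the set of hubs $h(B)$ of the routers $B$ located at $x$. Let $U(x)$ be the set of hubs that are among the first $M+1$ hubs at or above some router located at $x$. Then
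$$|L(x)|\le k,\qquad |U(x)|\le k(M+1),\qquad L(x)\subseteq U(x),$$
and $Q\in L(\mathrm{loc}(Q))$ for every hub $Q$.

**Fact 1.** *The pivot $P$ of a link belongs to $L(y)$ for every node $y$ between the location of the trunk and $\mathrm{loc}(P)$. In particular, $P\in L(\mathrm{loc}(h(B)))$ for both ends $B$ of the trunk.*

*Proof.* Some router at or above the owner is located at $y$, and its hub is $P$. By the choice of the owner, the hubs of both ends are located in this range. ∎

**Fact 2.** *Every hub $R$ in the bag of $x$ belongs to $L(\mathrm{loc}(Q))$ for some $Q\in U(x)$.*

*Proof.* If $R\in U(x)$, take $Q=R$. This covers the hubs located at $x$. So let $R$ be located strictly above $x$, and joined by a segment to some $R'$ located at or below $x$.

On the route containing this segment, $R'$ is not the pivot. Let $v$ be the end of the link on whose side $R'$ lies, and let $B\succeq v$ be the end of the trunk. Then $R'$ is either $v$ or a hub on its chain of level at least $\ell(B)+M$. Moreover, $R$ is the next element of the route towards the pivot. Let $R_1,R_2,\dots$ be the hubs after $R'$ on the chain of $v$.

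If $\ell(R_1)\ge\ell(B)+M$, then $R=R_1$. The chain of $v$ has a router located at $x$, and $R_1$ is the first or second hub at or above it. Hence $R\in U(x)$.

Otherwise, $R$ is the pivot. Levels strictly decrease along the hubs of a chain, so $h(B)=R_j$ for some $j\le M$. There are two cases.

- If $h(B)$ is located at or above $x$, the chain of $v$ has a router located at $x$. The hubs from this router up to $h(B)$ are among $R',R_1,\dots,R_j$. So $h(B)\in U(x)$, and Fact 1 allows $Q=h(B)$.
- If $h(B)$ is located strictly below $x$, so is the trunk. Fact 1 gives $R\in L(x)\subseteq U(x)$. ∎

Each bag thus contains at most $k^2(M+1)$ hubs and at most one vertex of $N$. ∎

### Proof of Lemma 5

Let $\mathcal A$ be the automaton of Proposition 1 for the formula stating that $Z$ is the set of border vertices of $S$ and that $(X,Y)$ is a witness. Let $\sigma$ be its number of states, and put $b_0=2^{4\sigma+1}$. Since $(*)$ fails, there is $m\ge1$ such that no set with at most $b_0$ border vertices, in any graph of $\mathcal L(\Gamma)$, has a witness of size at least $m$.

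**Fact 3.** *There is $r$, depending only on $m$, such that the ends of any $r$ disjoint edges of $D_S$ contain a witness of size at least $m$.*

*Proof.* Write the edges as $u_iv_i$ with $u_i\in S$. Colour each pair $i<j$ by which of $u_iv_j$ and $u_jv_i$ are edges. For large $r$, Ramsey's theorem gives $2m$ indices whose pairs all have one colour. If neither edge is present, we have an induced matching. Otherwise, the first $m$ vertices on one side are completely joined to the last $m$ on the other. ∎

Fix a term derived by $\Gamma$, with value $G$, and a set $S$ with $b$ border vertices. Call a node of the term *special* if it is a border vertex, or a union with border vertices in both arguments. For a special node $y$, let $x$ be the highest node at or above $y$ such that $V_x$ and $V_y$ contain the same border vertices. The *piece* of $y$ is $V_x\setminus V_y$. It is the set of leaves of a context, namely the subterm at $x$ with a hole at $y$. If $b=0$, the whole term forms the only piece.

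These contexts are pairwise disjoint. There are at most $2b+1$ pieces, and they partition the vertices that are not border vertices.

**Fact 4.** *No union of at most two pieces contains a witness of size at least $m$.*

*Proof.* Suppose otherwise, and annotate the term with $S$, its border $Z$ and this witness. Regard each of the annotated contexts concerned as one new symbol, acting on the states of $\mathcal A$ as the context does.

Consider the terms over the enlarged alphabet that use each new symbol exactly once and are accepted by $\mathcal A$. They form a nonempty language, recognized with at most $4\sigma+1$ states. One of them therefore has height at most $4\sigma+1$, and so at most $b_0$ leaves.

Expand the new symbols in this term. They contribute no vertex of $Z$, and they contribute as many vertices to $X$ and to $Y$ as before. The result is accepted by $\mathcal A$, has at most $b_0$ border vertices, and has a witness of size at least $m$. This contradicts the choice of $m$. ∎

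**Fact 5.** *Each piece splits into at most $\kappa=2(k+1)2^k$ classes such that the vertices of one class lie on the same side of $S$ and have the same $D_S$-neighbours outside the piece.*

*Proof.* Let the piece be $V_x\setminus V_y$; the case $b=0$ is trivial. The port of a vertex at $x$, or its absence, determines its $\mathsf{talk}$ neighbours outside $V_x$. Its $\mathsf{talk}$ neighbours in $V_y$ are the vertices whose port at $y$ lies in some set of ports. Classify the vertices by these two data and by membership in $S$. ∎

Now take a largest matching of $D_S$.

- At most $b$ of its edges meet a border vertex.
- Fewer than $r$ lie inside any one piece, by Facts 3 and 4.
- For each piece, at most $\kappa m$ meet a class of that piece with fewer than $m$ vertices.

Any remaining edge would join two classes in different pieces, each with at least $m$ vertices. By Fact 5, these classes would be completely joined in $D_S$, contradicting Fact 4. Hence
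$$\nu(S)\le b+(2b+1)(r+\kappa m),$$
and $K=2(r+\kappa m)+1$ suffices. ∎
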